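# Tight Lower Bounds for Isotropic Evolutionary Strategies with Inexact or Barrier-Handled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary strategy of Diouane, Lucchi and Patil (2022) estimates the constraints only to the order of the step size $\sigma$, and uses these estimates only in a barrier test. We determine the cost of each choice for strategies that draw isotropic Gaussian directions, learn about them through a bounded number of function queries, and move within their span. Our example is a convex quadratic in $\mathbb R^n$ with a fixed number of bound constraints. Errors of order $\sigma^a$ in one constraint, with $1\le a<2$, force $\Omega((n/\epsilon^2)^{2/a-1})$ iterations to come within $\epsilon$ of the solution. With exact values, $\Omega(n/\epsilon)$ iterations are needed if two of the functions are accessed only through comparisons or threshold tests, and $\Omega(n/\epsilon^2)$ if three or more are. These bounds hold for every step-size rule and every annealing of the tolerances. On the example they are attained up to constant factors and, when $a>1$, an additive term $O(n\log(1/\epsilon))$.

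## 1 INTRODUCTION

Evolutionary strategies (ES) move by sampling points around the current iterate and recombining the promising ones. They need no derivatives, which makes them attractive in reinforcement learning, where returns and safety costs come from simulation. Near a nondegenerate unconstrained minimizer, they can converge linearly.

Diouane, Lucchi and Patil (2022), hereafter DLP, proposed a class of ES for the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,r, \tag{1}$$
when only estimates of the functions are available. They treat the objective and the constraints differently. At step size $\sigma_k$, the objective is estimated to order $\sigma_k^2$, and its values may enter the recombination weights. The constraints are estimated only within $\varepsilon_c\sigma_k$, and are then compared with a tolerance of the same size. DLP leave convergence rates open, and suggest annealing the constraints to reduce the number of iterations.

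Our goal is to find the best rates that these choices permit under isotropic sampling. Let $\nu=n-r$ and write $x=(y,z)\in\mathbb R^\nu\times\mathbb R^r$. All our lower bounds concern the instance
$$f(x)=\tfrac12\|y\|^2+\sum_{i=1}^r z_i,\qquad c_i(x)=-z_i, \tag{P}$$
with $\nu\ge10$ and $\lambda<\nu$ sampled directions per iteration. The solution is $x_*=0$. It satisfies linear independence of the active gradients, strict complementarity and second-order sufficiency.

Our contributions are the following.

- **Accuracy.** Suppose that queries and steps have scale at most $\sigma_k$, and that one constraint has errors of order $\sigma_k^a$, with $1\le a<2$. With a bounded number of queries per iteration, $\Omega((\nu/\epsilon^2)^{2/a-1})$ iterations are necessary, however the values are used. Among these accuracy exponents, linear convergence thus requires $a=2$ for the constraints as well.
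- **Barriers.** Suppose that values are exact, but that $q\ge2$ of the functions are accessed only through a bounded number of comparisons or threshold tests per iteration. Then $\Omega(\nu\,\epsilon^{-\min(q-1,2)})$ iterations are necessary. For the isotropic DLP scheme with $r\ge3$, we obtain $\Omega(\nu/\epsilon^2)$ *evaluations*, uniformly in the population size and the annealing schedule.
- **Tightness.** We give matching strategies for (P), up to an additive $O(n\log(1/\epsilon))$ when $a>1$. The rates $n/\epsilon^2$ and, for one exact constraint, $n/\epsilon$ are attained by simple ES on a general class of convex problems.

## 2 RELATED WORK

**Lower bounds for ES.** Jägersküpper (2008) showed that isotropic direct search needs $\Omega(n)$ evaluations per halving of the error, whatever the step-size rule. Teytaud and Gelly (2006) showed that comparison-based methods converge at best linearly. Both bounds allow linear convergence, which does occur without constraints (see, e.g., Gissler, 2026). Astete-Morales, Cauwet and Teytaud (2015) proved a polynomial lower bound for a class of ES, and Abronin, Gasnikov and Dvinskikh (2026) proved minimax bounds for stochastic constraints. These last two results use noise of a fixed size. Our noise is either absent or vanishes with a step size that the algorithm chooses.

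**Constraint handling in ES.** The barrier of DLP extends that of Diouane, Gratton and Vicente (2015). Arnold and Brauer (2008) and Glasmachers (2020) studied the premature convergence of success-based step-size rules at constraints and cliffs. Their results concern particular rules. Atamna, Auger and Hansen (2020) studied the linear convergence of augmented Lagrangian ES, and noted that these methods give up invariance under increasing transformations. Theorem 2 below quantifies the cost of using only ordinal information. For comparison, without constraints and with freely chosen queries, ordinal information can cost only logarithmic factors (Richtárik and Mahran, 2026).

**Fisher information.** A sum of two independent uniform variables can have infinite Fisher information, whereas a sum of three cannot. Bobkov, Chistyakov and Götze (2014, Section 4) attribute this observation to Ball and extend it to densities of bounded variation. The same phenomenon separates $q=2$ from $q\ge3$ here. Barnes, Han and Özgür (2020) bound the Fisher information of a $B$-bit message with a factor $2^B$, assuming that the unquantized sample has finite information. In our problem, the unquantized data determine the parameter exactly.

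**Other tools.** We use the inequality of Glaeser (1963), the classical vector-field proof of Hardy's inequality, and variable drift (Johannsen, 2010). Algorithm 1 uses the switching idea of Polyak (1967); see Lan and Zhou (2020) for a stochastic first-order version.

## 3 METHOD

### 3.1 The framework

**Definition 1 (Isotropic strategy).** At iteration $k$, a matrix $D\in\mathbb R^{n\times\lambda}$ with independent standard Gaussian entries is drawn. The strategy makes a bounded number of adaptive queries at points $x_k+Dw$ with $w\in\mathbb R^\lambda$. It then chooses a final $w$ and sets $x_{k+1}=x_k+Dw$. Each choice may depend measurably on the problem, the entire past, independent randomness, and the answers received so far. The strategy learns about the current $D$ only through these answers.

This definition allows mirrored sampling, arbitrary recombination weights and rejection of the step ($w=0$). It also allows step sizes and tolerances tuned with full knowledge of $x_k$ and $x_*$.

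### 3.2 Accuracy and use of the estimates

We study the two choices of DLP through two separate oracles.

**Definition 2 (Inexact oracle).** Fix $a\in[1,2]$, $\varepsilon_c>0$ and an integer $B$. Before $D$ is drawn, the strategy announces $\sigma_k\in(0,1]$, and every $w$ used in the iteration satisfies $\|w\|\le\sigma_k$. All functions except $c_1$ return exact values. The function $c_1$ may be evaluated $B$ times per iteration, with errors $\varepsilon_c\sigma_k^a\zeta$. The variables $\zeta$ are independent, with density $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$.

For $a=1$, these estimates meet the accuracy requirements of DLP (their Assumptions 3 and 4).

**Definition 3 (Barrier oracle).** Among $f,c_1,\dots,c_r$, a fixed set of $q$ functions is *ordinal*. The other functions return exact values. For an ordinal function $g$, the strategy may only make *tests*
$$g(x_k+Dw)-g(x_k+Dw')\le b\ ?$$
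with $w,w',b$ of its choice. It makes at most $B$ tests per iteration. The size of $w$ is unrestricted.

Taking $b=0$ compares two points. Taking $w'=0$ compares a value with any tolerance, because $g(x_k)$ is known.

**Definition 4 (Annealed barrier scheme).** This is an isotropic strategy whose iterations have the following form.

1. Choose a radius $\sigma_k^{\rm ES}$ and a real tolerance for each constraint.
2. Evaluate $f$ at the points $x_k\pm\sigma_k^{\rm ES}d^j$, where the $d^j$ are the columns of $D$. Test each constraint at these points against its tolerance.
3. Form a trial point $x_k+Dw$ by any rule. Evaluate $f$ there and test each constraint once.
4. Accept or reject the trial point by any rule.

The evaluations may carry additive errors that are independent of $D$ given the past.

Definition 4 contains Algorithm 1 of DLP with isotropic Gaussian directions, either of their two recombination maps, and no clipping of the step at $d_{\max}$.

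### 3.3 Lower bounds

In this subsection the problem is (P), $\nu\ge10$, $\lambda<\nu$ and $\epsilon\in(0,1)$. The starting point is $x_0=(y_0,0)$ with $\|y_0\|=1$, and $C$ is an absolute constant. Define
$$T_\epsilon=\inf\{k:\|y_k\|\le\epsilon\}.$$
Before time $T_\epsilon$, every iterate is at distance more than $\epsilon$ from $x_*$. Its Lagrangian gradient also has norm more than $\epsilon$, for every choice of multipliers. Feasibility is not required.

> **Theorem 1.** Let $1\le a<2$ and $\alpha=2/a-1$. With the inexact oracle, every isotropic strategy satisfies, for all $k$,
> $$\mathbb P(T_\epsilon\le k)\le \epsilon^{2\alpha}+C\Big(\lambda+\frac{B}{\varepsilon_c^2}\Big)\,k\,\Big(\frac{\epsilon^2}{\nu}\Big)^{\alpha}.$$

At the accuracy $a=1$ of DLP, replacing the barrier by a penalty or an augmented Lagrangian therefore cannot beat $\nu/\epsilon^2$ within this class. The next result shows that exact values do not restore linear convergence either, as long as two functions remain ordinal.

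> **Theorem 2.** With the barrier oracle, every isotropic strategy satisfies, for all $k$,
> $$\mathbb P(T_\epsilon\le k)\le\begin{cases}\epsilon+C\,2^B\lambda^{3/2}\,k\,\epsilon/\nu & \text{if } q=2,\\[2pt] \epsilon^2+C\,2^B\lambda\,k\,\epsilon^2/\nu&\text{if } q\ge3.\end{cases}$$

For the schemes of Definition 4, the factor $2^B$ can be removed.

> **Corollary 3.** If $r\ge3$, every annealed barrier scheme satisfies
> $$\mathbb P(T_\epsilon\le k)\le\epsilon^2+C\lambda k\epsilon^2/\nu.$$
> For $\epsilon\le1/2$, success with probability $1/2$ thus requires at least $\nu/(4C\epsilon^2)$ evaluations.

**Remark about the analysis.** A step $\sigma d$ changes each function by order $\sigma$. Progress in $y$ is visible only in the sum $f+\sum_ic_i=\|y\|^2/2$, where the first-order change has size $\sigma\|y\|$. Noise and quantization both obscure this cancellation. We bound the information that survives, and show that it limits the expected increase of $\Phi_k=\|y_k\|^{-s}$ for a suitable $s$. The proofs are in Appendix A.

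**Remark about the scope.** The bounds do not cover adapted covariance matrices, including the guided subspace used in the experiments of DLP. They also do not cover projections, or steps that reuse earlier directions.

## 4 MATCHING STRATEGIES

**Assumption 1.** Problem (1) has a solution $x_*$, and there are constants $0<\delta\le1\le L$ such that:

1. The functions $f,c_1,\dots,c_r$ are convex. Their gradients are $L$-Lipschitz and have norm at most $L$ at $x_*$.
2. The unit ball around $x_*$ contains a point $\bar x$ with $\max_ic_i(\bar x)\le-\delta$, and a point $\tilde x$ with $f(\tilde x)\le f(x_*)-\delta$.
3. Every feasible $x$ in this ball satisfies $f(x)-f(x_*)\ge\delta\|x-x_*\|^2$.
4. The point $x_0$ is feasible and lies in this ball.

Problem (P) satisfies Assumption 1 with $L=\sqrt r$ and $\delta=1/(2\sqrt r)$.

A relaxed barrier needs some way to return to the feasible set. For example, take $f(x)=(x+1)^2$, $c_1(x)=-x$ and $x_0=0$, with exact values. Run Algorithm 1 of DLP with $\sigma_0=\varepsilon_c=\kappa=1$ and first direction $-1$. It accepts the unconstrained minimizer $-1$, which is infeasible, and never moves again. The feasibility of the limit asserted in their main theorem therefore needs a further hypothesis. The following method keeps their tolerance, but uses it to decide which function drives selection.

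**Algorithm 1 (ES with a switching barrier).** For $k=0,1,\dots$:

- **Step 1.** Estimate the constraints at $x_k$. If some estimate exceeds $\varepsilon_c\sigma_k$, let $g$ be such a constraint. Otherwise let $g=f$.
- **Step 2.** Draw $d_k\sim\mathcal N(0,I)$. Let $x_{k+1}$ be the point among $x_k\pm\sigma_kd_k$ with the smaller estimate of $g$.

> **Theorem 4.** Let Assumption 1 hold. Suppose that all errors at iteration $k$ are at most $\varepsilon_c\sigma_k$ in absolute value and, given the past, are independent of $d_k$. There are $A,A',C$, depending only on $L,\delta,\varepsilon_c$, such that Algorithm 1 with $\sigma_k=A/(k+A'n)$ satisfies, for all $k\ge1$ and $\epsilon>0$,
> $$\mathbb P(\|x_k-x_*\|>\epsilon)\le\frac1{20}+\frac{Cn}{k\epsilon^2}.$$

> **Theorem 5.** Let Assumption 1 hold with $r=1$ and exact values. Consider the ES that draws $d_k\sim\mathcal N(0,I)$ and accepts $x_k+\sigma_kd_k$ exactly when it is feasible and does not increase $f$. There are $A,A',C$, depending only on $L,\delta$, such that $\sigma_k=A/(k+A'n)$ gives $\mathbb E\|x_k-x_*\|^2\le Cn^2/k^2$ for all $k\ge1$.

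Theorem 4 matches Theorem 1 for $a=1$ and Theorem 2 for $q\ge3$. For the remaining cases we use strategies tuned to (P), as Definition 1 permits. Their purpose is to show that the lower bounds cannot be raised.

> **Proposition 6.** On (P), there are isotropic strategies with $\lambda=1$ and $B\le3$ that reach $\|x_k\|\le\epsilon$ with probability at least $1/2$ within the following numbers of iterations:
>
> 1. $C\big((n/\epsilon^2)^{2/a-1}+n\log(2/\epsilon)\big)$ with the inexact oracle, where $1\le a\le2$ and $C=C(a,\varepsilon_c)$;
> 2. $Cn\log(2/\epsilon)$ with the barrier oracle and $q\le1$;
> 3. $Cn/\epsilon$ with the barrier oracle and $q=2$.

The proofs are in Appendix B. The table gives the resulting iteration complexity on (P). Here $r,\lambda,a,\varepsilon_c$ and $B\ge r+2$ are fixed, and $\epsilon$ is sufficiently small (depending on $n$ when $1<a<2$).

| Oracle | Best isotropic strategy |
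|---|---|
| Inexact, $1\le a<2$ | $\Theta((n/\epsilon^2)^{2/a-1})$ |
| Barrier, $q\ge3$ | $\Theta(n/\epsilon^2)$ |
| Barrier, $q=2$ | $\Theta(n/\epsilon)$ |
| Inexact with $a=2$, or barrier with $q\le1$ | $O(n\log(1/\epsilon))$ |

## 5 CONCLUSION

For isotropic strategies, constraint errors proportional to the step size impose the complexity $n/\epsilon^2$ on a nondegenerate convex quadratic program. A barrier on three or more constraints does the same, even with exact values and any annealing. The exponent does not grow with further constraints, since a switching ES attains it. Linear convergence on this example requires both more accurate constraints and the numerical use of all functions but one. It remains open how much of this cost a learned covariance matrix can remove.

## Appendix A: Main analysis

Throughout this appendix, $C$ is an absolute constant, $\phi$ is the standard Gaussian density, and $0/0=0$.

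### A.1 One iteration as a statistical experiment

Condition on the past and on the strategy's own randomness. Let $x=(y,z)$ be the current iterate, with $y\ne0$, and let $y^+$ be the next value of $y$.

Let $Z_1,\dots,Z_r\in\mathbb R^\lambda$ be the last $r$ rows of $D$. Represent the first $\nu$ rows as $OU$, where $U$ is a standard Gaussian matrix and $O$ is an independent Haar orthogonal matrix. Put
$$e=O^\top y/\|y\|,\qquad u=\|y\|\,U^\top e,\qquad Z_0=u+Z_1+\dots+Z_r.$$
The vector $e$ is uniform on the unit sphere of $\mathbb R^\nu$ and independent of $U,Z_1,\dots,Z_r$. We have
$$f(x+Dw)=f(x)+w^\top Z_0+\tfrac12\|Uw\|^2,\qquad c_i(x+Dw)=c_i(x)-w^\top Z_i. \tag{2}$$
If $w$ is the final choice of the strategy, then
$$\|y^+\|=\|y\|\,\|e+v\|,\qquad v=Uw/\|y\|. \tag{3}$$

Choose $m$ as follows, relabelling the constraints so that $c_1,\dots,c_m$ are ordinal in the barrier cases.

- For the inexact oracle, $m=1$.
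- If $f$ is ordinal, $m=\min(q-1,2)$.
- If $f$ is not ordinal, $m=\min(q,3)$.

Condition further on $U$ and on $Z_{m+1},\dots,Z_r$. The latter vectors only translate $u$ by a constant. Our bounds are uniform in $u$, so we omit this translation.

Define the *record* $t$ as the sequence of test answers or noisy values, together with $Z_0$ when $f$ is not ordinal. By (2), the record determines all answers, and hence $v$. Its law depends on $e$ only through $u$, and (2) defines this law for every $u\in\mathbb R^\lambda$.

We shall see that $t$ has a density $p_t(u)$, locally Lipschitz in $u$, with respect to a product $dt$ of counting and Lebesgue measures. Set
$$J_1=\max_j\operatorname*{ess\,sup}_u\int|\partial_jp_t(u)|\,dt,\qquad J_2=\operatorname*{ess\,sup}_u\int\frac{\|\nabla p_t(u)\|^2}{p_t(u)}\,dt.$$

### A.2 Information carried by the answers

**Lemma 7.** For the inexact oracle at step size $\sigma$, $J_2\le\lambda+\pi^2B\varepsilon_c^{-2}\sigma^{2-2a}$.

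*Proof.* Put $\eta=\varepsilon_c\sigma^a$. We may assume that exactly $B$ evaluations of $c_1$ are made. By (2) and the symmetry of $\psi$, the $l$-th evaluation is equivalent to observing $A_l=w_l^\top Z_1/\eta+\zeta_l$. Here $w_l$ is a function of $Z_0,A_1,\dots,A_{l-1}$. Since $Z_1=Z_0-u$,
$$p_t(u)=\phi(Z_0-u)\prod_{l=1}^B\psi\big(A_l-w_l^\top(Z_0-u)/\eta\big),$$
which is continuously differentiable in $u$. The score is
$$\nabla\log p_t=Z_1+\sum_l\frac{w_l}{\eta}\,\frac{\psi'(\zeta_l)}{\psi(\zeta_l)}.$$
Its terms are martingale differences, so their second moments add. The claim follows from $\int\psi'^2/\psi=\pi^2$ and $\|w_l\|\le\sigma$. ∎

For the barrier oracle, regard $Z_0,\dots,Z_m$ in (2) as free variables. Let $N$ bound the number of answer sequences that can arise when, for one index $j$, the $j$-th coordinates of the ordinal vectors among them vary and everything else is fixed. One can always take $N=2^B$.

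**Lemma 8.** For the barrier oracle, $J_1\le CN$ if $q=2$, and $J_2\le C\lambda N$ if $q\ge3$.

*Proof.* **One-dimensional estimates.** If $H\ge0$ on $\mathbb R$ and $H'$ is $M$-Lipschitz, then $0\le H(b)+sH'(b)+Ms^2/2$ for all $b,s$. Minimizing over $s$ gives Glaeser's inequality
$$H'^2\le2MH. \tag{4}$$

For intervals $I_1,\dots,I_m$ and $\tau\in\mathbb R$, let $h_\tau$ be the convolution of the functions $\phi(\cdot-\tau)\mathbf 1_{I_i}$, and let $h=h_0$. Each factor is unimodal, is at most $1/2$, and has integral at most $1$. Its distributional derivative therefore has total variation at most $1$. Placing the derivatives on different factors gives
$$0\le h_\tau\le1,\qquad |h_\tau'|\le1\ \text{ if } m=2,\qquad |h_\tau''|\le1\ \text{ if } m=3.$$

For a further interval $I_0$, put $H(b)=\int_{I_0-b}h$. The bounds above and (4) give
$$|H'|\le1\ \text{ if } m=1,\qquad H'^2/H\le4\ \text{ if } m=2. \tag{5}$$

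Next, $h(b)=e^{m\tau^2/2-\tau b}h_\tau(b)$ for every $\tau$. Differentiate with $\tau$ fixed, and then take $\tau=b/m$. Applying (4) to $h_\tau$ when $m=3$, we obtain
$$|h'(b)|\le\Big(1+\frac{|b|}2\Big)e^{-b^2/4}\ \text{ if } m=2,\qquad \frac{h'(b)^2}{h(b)}\le\Big(4+\frac{2b^2}9\Big)e^{-b^2/6}\ \text{ if } m=3. \tag{6}$$
These bounds are integrable and do not depend on the intervals.

**The form of the density.** Let $\omega$ be a sequence of test answers. By (2), once the earlier answers are known, each nontrivial test asks whether a single vector $Z_i$ lies in a half-space. Hence $\omega$ occurs exactly when each ordinal vector $Z_i$ lies in a convex set $K_i$. These sets depend on $\omega$, and also on $Z_0$ if $f$ is not ordinal.

**Case 1: $f$ is ordinal.** Here
$$p_\omega(u)=\mathbb P\big(Z_1\in K_1,\dots,Z_m\in K_m,\ u+Z_1+\dots+Z_m\in K_0\big).$$
Fix $j$, and condition on all coordinates of $Z_1,\dots,Z_m$ other than the $j$-th. The sections of the $K_i$ are intervals, so the conditional probability has the form $H(u_j)$. At most $N$ sequences $\omega$ have all their sections nonempty.

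By the triangle and Cauchy–Schwarz inequalities, $|\partial_jp_\omega|$ and $(\partial_jp_\omega)^2/p_\omega$ are at most the averages of $|H'|$ and $H'^2/H$, respectively. Summing (5) over $\omega$ gives $\sum_\omega|\partial_jp_\omega|\le N$ if $m=1$, and $\sum_\omega(\partial_jp_\omega)^2/p_\omega\le4N$ if $m=2$.

**Case 2: $f$ is not ordinal.** The density at $Z_0=\xi$ is
$$p_{\xi,\omega}(u)=\big((\phi\mathbf 1_{K_1})*\dots*(\phi\mathbf 1_{K_m})\big)(\xi-u).$$
In this convolution, integrate the $j$-th coordinates first. This writes $p_{\xi,\omega}(u)$ as an integral of terms $h(\xi_j-u_j)$ against a Gaussian weight in the remaining integration variables. The weight does not depend on $\omega$, $u_j$ or $\xi_j$. Its integral over those variables and the other coordinates of $\xi$ equals one.

For fixed $\xi$ and fixed remaining variables, at most $N$ sequences $\omega$ have all their sections nonempty. Apply the same two inequalities as in Case 1, sum (6) over $\omega$, and integrate over $\xi$. This gives $\int|\partial_jp_t|\,dt\le CN$ if $m=2$, and $\int(\partial_jp_t)^2/p_t\,dt\le CN$ if $m=3$.

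In both cases, the bounds also show that $p_t$ is Lipschitz in $u$. Summing over $j$ gives the claim for $J_2$. ∎

### A.3 Two inequalities on the sphere

In the next lemma, integrals are taken for the uniform probability measure on the unit sphere of $\mathbb R^\nu$, and $\nabla$ is the spherical gradient.

**Lemma 9.** Let $\nu\ge10$, let $P\ge0$ be Lipschitz on the sphere, and let $v\ne0$. Put $\hat v=v/\|v\|$ and $M=\|v\|/\|e+v\|$. Then
$$\int\big(\|e+v\|^{-2}-1\big)P\le\frac1{\nu-1}\int\big(2M\|\nabla P\|-(\nu-5)M^2P\big), \tag{7}$$
$$\int\big(\|e+v\|^{-1}-1\big)P\le\frac1{\nu-2}\int\Big(|e^\top\hat v|+\frac2{\sqrt\nu}\Big)\|\nabla P\|. \tag{8}$$

*Proof of (7).* Put $\tau=e^\top v$ and $R=\|e+v\|^2=1+2\tau+\|v\|^2$. The tangent field $F=(v-\tau e)/R$ satisfies
$$\operatorname{div}F=-(\nu-1)\tau/R-2\|F\|^2.$$
The norm $\|v-\tau e\|$ is the area of the parallelogram spanned by $v$ and $e$. This equals the area spanned by $v$ and $e+v$, so $\|F\|\le M$. Therefore
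$$(\nu-1)(R^{-1}-1)=2\operatorname{div}F+4\|F\|^2-(\nu-1)M^2\le2\operatorname{div}F-(\nu-5)M^2.$$
Multiply by $P$ and integrate by parts. If $\|v\|=1$, first remove a cap of radius $\rho$ around $-v$. The boundary term is $O(\rho^{\nu-3})$ and vanishes as $\rho\to0$.

*Proof of (8).* The variable $s=e^\top\hat v$ has density proportional to $\chi(s)=(1-s^2)^{(\nu-3)/2}$. Put
$$X(s)=(1+2s\|v\|+\|v\|^2)^{-1/2}-1,\qquad G(s)=\int_{-1}^sX\chi.$$
The function $X$ is decreasing and convex, and $X(s)\le(1-s^2)^{-1/2}-1$. Also $G(1)\le0$, because $\|e+v\|=\big\|\hat v+\|v\|e\big\|$ and $1/\|\cdot\|$ is superharmonic.

By convexity, $X(s)+X(-s)$ is nondecreasing on $[0,1)$. Together with $G(1)\le0$, this gives $\int_{-s}^sX\chi\le0$ for $s\ge0$. Hence, for every $s$,
$$\begin{aligned}G(s)\le G(-|s|)&\le\int_{|s|}^1b^2(1-b^2)^{(\nu-4)/2}\,db\\&=\frac1{\nu-2}\Big(|s|(1-s^2)^{(\nu-2)/2}+\int_{|s|}^1(1-b^2)^{(\nu-2)/2}\,db\Big)\\&\le\frac{|s|+2/\sqrt\nu}{\nu-2}\,\sqrt{1-s^2}\,\chi(s).\end{aligned}$$
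The last step uses $1-(|s|+b)^2\le(1-s^2)e^{-b^2}$ for $b\ge0$, and $\sqrt{\pi/(2(\nu-2))}\le2/\sqrt\nu$.

Let $\bar P(s)$ be the mean of $P$ on $\{e^\top\hat v=s\}$. Then $\sqrt{1-s^2}\,|\bar P'(s)|$ is at most the mean of $\|\nabla P\|$ on that set. Since $X$ is decreasing, $G(s)\le0$ with $s>-1$ implies $X(s)\le0$. Thus $G_+=\max(G,0)$ satisfies $X\chi\le G_+'$ almost everywhere, and it vanishes at $\pm1$. Integration by parts gives
$$\int X\bar P\chi\le\int G_+|\bar P'|,$$
and the bound on $G$ yields (8). ∎

### A.4 Proofs of the lower bounds

Put $P_t(e)=p_t(\|y\|U^\top e)$. Since $\lambda<\nu$, the vector $u$ has a Lebesgue density for almost every $U$. The chain rule and the bounds defining $J_1,J_2$ therefore apply almost everywhere, and
$$\|\nabla P_t\|\le\|y\|\,\|U\nabla p_t\|. \tag{9}$$

Let $\Lambda=\|U\|_{\rm op}^2/\nu$. For all $b>0$, we have $\|U\|_{\rm op}\le C(\sqrt\nu+\sqrt\lambda+b)$ with probability at least $1-2e^{-b^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence $\mathbb E\Lambda^2\le C$.

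Write $\mathbb E'$ for expectation under the conditioning of A.1, and let $U^j$ be the columns of $U$.

**Lemma 10.** Let $\theta=\mathbb E'\big[\|y\|^2/\|y^+\|^2\big]-1$.

1. If $J_2<\infty$, then $\theta\le3\Lambda J_2\|y\|^2/\nu$.
2. If also $\|w\|\le\sigma$ always, then $\theta\le\beta+\beta^2$, where $\beta=3\Lambda\sigma\sqrt{J_2}$.
3. If $J_1<\infty$, then $\mathbb E'\|y^+\|^{-1}\le\|y\|^{-1}+\dfrac{3\sqrt{\lambda/\nu}}{\nu-2}\,J_1\sum_j\|U^j\|$.

*Proof.* For each record $t$, apply Lemma 9 to $P_t$ and the vector $v$ determined by $t$. Then integrate over $t$ and use (3). Records with $v=0$ contribute nothing. By (9),
$$I:=\iint\|\nabla P_t\|^2/P_t\le\|y\|^2\nu\Lambda J_2.$$

For part 1, the integrand on the right of (7) is at most $\|\nabla P\|^2/((\nu-5)P)$. Hence $\theta\le I/((\nu-1)(\nu-5))\le3I/\nu^2$.

For part 2, we have $\|v\|\le\sigma\sqrt{\nu\Lambda}/\|y\|$. Drop the negative term in (7) and apply Cauchy–Schwarz:
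$$\theta\le\frac2{\nu-1}\,\frac{\sigma\sqrt{\nu\Lambda}}{\|y\|}\sqrt{(1+\theta)I}\le\beta\sqrt{1+\theta}.$$
Since $\theta$ is finite by part 1, this implies $\theta\le\beta+\beta^2$.

For part 3, let $\Pi$ be the orthogonal projection onto the range of $U$. Then $|e^\top\hat v|\le\|\Pi e\|$ and $\int\|\Pi e\|\le\sqrt{\lambda/\nu}$. By (9), $\int\|\nabla P_t(e)\|\,dt\le\|y\|J_1\sum_j\|U^j\|$ for almost every $e$. Substitute these bounds into (8) and divide by $\|y\|$. ∎

Suppose that $\Phi_k=\|y_k\|^{-s}$ satisfies $\mathbb E[\Phi_{k+1}\mid\text{past}]\le\Phi_k+K$ whenever $y_k\ne0$. Then $y_k\ne0$ almost surely, by induction, and $\mathbb E\Phi_{k\wedge T_\epsilon}\le1+Kk$. Markov's inequality gives
$$\mathbb P(T_\epsilon\le k)\le\epsilon^s(1+Kk). \tag{10}$$

**Proof of Theorem 1.** Put $J_0=\lambda+\pi^2B/\varepsilon_c^2\ge1$ and $\rho=\|y\|^2/\nu$. Since $\sigma\le1$, Lemma 7 gives $J_2\le J_0\sigma^{2-2a}=J_0(\sigma^a)^{\alpha-1}$.

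If $\sigma^a\ge\rho$, part 1 of Lemma 10 gives $\theta\le3\Lambda J_0\rho^\alpha$, because $\alpha\le1$.

If $\sigma^a<\rho$, part 2 applies with
$$\beta\le3\Lambda\sqrt{J_0}\,(\sigma^a)^\alpha\le3\Lambda\sqrt{J_0}\min(1,\rho^\alpha).$$

In both cases, $\theta\le(3\Lambda+9\Lambda^2)J_0\rho^\alpha$. By Jensen's inequality,
$$\mathbb E'\|y^+\|^{-2\alpha}\le\|y\|^{-2\alpha}(1+\theta)^\alpha\le\|y\|^{-2\alpha}+(3\Lambda+9\Lambda^2)J_0\nu^{-\alpha}.$$
Average over $U$ and the conditioned rows, and apply (10) with $s=2\alpha$ and $K=CJ_0\nu^{-\alpha}$. ∎

**Proof of Theorem 2.** If $q\ge3$, Lemma 8 and part 1 of Lemma 10 give (10) with $s=2$ and $K=C\lambda N/\nu$. If $q=2$, use part 3 and $\mathbb E\|U^j\|\le\sqrt\nu$ to obtain (10) with $s=1$ and $K=C\lambda^{3/2}N/\nu$. Take $N=2^B$. ∎

**Proof of Corollary 3.** Condition on the errors, which then only shift values and thresholds. The scheme uses the barrier oracle with numerical $f$ and $q=r$, so $m=3$.

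Fix $Z_0$ and vary only the $j$-th coordinates of $Z_1,Z_2,Z_3$. Among the offspring tests, only the six tests of $c_1,c_2,c_3$ at $x_k\pm\sigma_k^{\rm ES}d^j$ can change. Their answers determine the trial weights $w$, and hence the trial tests of $c_4,\dots,c_r$. Only three trial tests remain. The proof of Theorem 2 therefore applies with $N=2^9$. ∎

## Appendix B: Analysis of the matching strategies

Translate so that $x_*=0$ and $f(x_*)=0$. The positive constants $C$ (large) and $\kappa$ (small) may change from line to line. They depend only on the parameters named in the statement being proved. Under Assumption 1, convexity gives
$$f(t\bar x)\le2Lt,\qquad c_i(t\bar x)\le-\delta t\qquad(0\le t\le1), \tag{11}$$
$$f(x)\ge\delta\min(\|x\|^2,\|x\|)\qquad\text{for feasible }x. \tag{12}$$

### B.1 Proof of Theorem 4

Let $\beta=\delta/(100L)$ and
$$V(x)=\|x\|^2\big(2-\sin(\beta\bar x^\top x)\big).$$
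Then $\|x\|^2\le V(x)\le3\|x\|^2$ and $\|\nabla^2V(x)\|\le C(1+\|x\|^2)$ everywhere.

Consider an iteration with $\|x\|\le10$ and $\sigma\le\kappa/n$. Differentiation gives
$$\nabla V(x)=\mu\,(x-t\bar x),\qquad 2\le\mu\le6,\qquad \beta\|x\|^2/12\le t\le\beta\|x\|^2/2\le1.$$

**The selected function.** We claim that
$$\kappa\le\|\nabla g(x)\|\le C,\qquad\nabla g(x)^\top(x-t\bar x)\ge\kappa\|x\|^2-C\sigma. \tag{13}$$
The upper bound on the gradient follows from smoothness.

If $g=c_i$, then $c_i(x)>0$. By convexity and (11), $\nabla g(x)^\top(x-t\bar x)\ge\delta t$ and $\nabla g(x)^\top(x-\bar x)\ge\delta$. This proves (13).

If $g=f$, then $\max_ic_i(x)\le2\varepsilon_c\sigma$. Moving a fraction $2\varepsilon_c\sigma/\delta\le1$ of the way from $x$ to $\bar x$ gives a feasible point within $C\sigma$ of $x$. By (12), $f(x)\ge\delta\|x\|^2/10-C\sigma$. By (11), $f(t\bar x)\le\delta\|x\|^2/100$. Convexity now gives the second part of (13). The first follows from $\nabla f(x)^\top(x-\tilde x)\ge\delta-C\sigma\ge\delta/2$.

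**The expected step.** Condition on $g$ and on the errors. The next point is $x^+=x-\sigma Sd$, where
$$S=\operatorname{sign}\big(2\nabla g(x)^\top d+\zeta+R\big),\qquad|\zeta|\le2\varepsilon_c,\qquad|R|\le L\sigma\|d\|^2,$$
and $\zeta$ does not depend on $d$. Let $S_0$ be the same sign with $R=0$. Gaussian integration gives
$$\mathbb E[S_0d]=2\phi\Big(\frac{\zeta}{2\|\nabla g(x)\|}\Big)\frac{\nabla g(x)}{\|\nabla g(x)\|}.$$
By (13), this is $\nabla g(x)$ times a scalar in $[\kappa,C]$.

The two signs can differ only on the event $E=\{|2\nabla g(x)^\top d+\zeta|\le L\sigma\|d\|^2\}$. We claim that $\mathbb E[|h^\top d|\mathbf 1_E]\le Cn\sigma$ for every unit vector $h$.

The part where $\sigma\|d\|^2>1$ contributes at most $\sigma\,\mathbb E[|h^\top d|\,\|d\|^2]\le Cn\sigma$. On the rest of $E$, the component of $d$ along $\nabla g(x)$ is at most $C$ in absolute value. Given the orthogonal component $d'$, it therefore lies in an interval of length $C\sigma(1+\|d'\|^2)$. This part contributes at most
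$$C\sigma\,\mathbb E\big[(1+|h^\top d'|)(1+\|d'\|^2)\big]\le Cn\sigma,$$
which proves the claim.

The second-order Taylor remainder of $V$ has expectation at most $Cn\sigma^2$. Combining these estimates with (13),
$$\mathbb EV(x^+)\le(1-\kappa\sigma)V(x)+Cn\sigma^2. \tag{14}$$

**The rate.** Fix the constants in (14) and take $A=2/\kappa$. Choose $A'\ge2$ so large that $\sigma_0$ meets the smallness condition above and $Cn\sum_k\sigma_k^2\le2$. Let $\tau$ be the first time at which $\|x_k\|>10$. Then $\mathbb EV(x_{k\wedge\tau})\le3+2$, so $\mathbb P(\tau<\infty)\le1/20$.

Put $b_k=\mathbb E[V(x_k)\mathbf 1_{\tau>k}]$ and $j=k+A'n$. By (14), $b_{k+1}\le(1-2/j)b_k+Cn/j^2$. Since $b_0\le3$, induction gives $b_k\le Cn/j$. Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 5

Every iterate $x$ is feasible and has $\Delta:=f(x)\le2L$. By (12), $\|x\|\le C\sqrt\Delta$. Suppose that $\sqrt\Delta\ge C_1n\sigma$, where $C_1\ge1$ is a large constant. Put
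$$\eta=\frac{\delta}{4L},\qquad p=\frac{\Delta}{4L}\,\bar x,\qquad d^0=\frac{p-x}{\sqrt\Delta}.$$
Then $\|d^0\|\le C$. By (11), $f(p)\le\Delta/2$ and $c_1(p)\le-\eta\Delta$. Convexity, $c_1(x)\le0$ and $\sigma\le\sqrt\Delta$ give
$$\sigma\nabla f(x)^\top d^0\le-\eta\sigma\sqrt\Delta,\qquad c_1(x)+\sigma\nabla c_1(x)^\top d^0\le-\eta\sigma\sqrt\Delta.$$

Let $W$ be the set of vectors $h$ such that
$$|\nabla f(x)^\top h|\le\eta\sqrt\Delta/2,\qquad\|h\|^2\le4n,\qquad|h^\top d^0|\le2\|d^0\|,\qquad\nabla c_1(x)^\top h\le0.$$
For a standard Gaussian $h$, the first condition has probability at least $\kappa\sqrt\Delta$. Given this condition, $\mathbb E[hh^\top]\preceq I$, so each of the next two fails with probability at most $1/4$. The first three conditions are symmetric under $h\mapsto-h$, so the last one retains at least half of their probability. On $W$, translation by $d^0$ changes the Gaussian density by a bounded factor. Hence $\mathbb P(d\in d^0+W)\ge\kappa\sqrt\Delta$.

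On this event, both Taylor remainders are at most $Cn\sigma^2\le\eta\sigma\sqrt\Delta/4$, provided that $C_1$ is large enough. The trial point is then feasible and decreases $f$ by at least $\eta\sigma\sqrt\Delta/4$.

If instead $\sqrt\Delta<C_1n\sigma$, we use only that $f$ does not increase. In both cases,
$$\mathbb Ef(x^+)\le(1-\kappa\sigma)\Delta+Cn^2\sigma^3.$$
Take $A=3/\kappa$ and $A'=3$, and put $j=k+A'n$. Then $\mathbb Ef(x_{k+1})\le(1-3/j)\mathbb Ef(x_k)+Cn^2/j^3$, and induction gives $\mathbb Ef(x_k)\le Cn^2/j^2$. The result follows from $\|x_k\|^2\le Cf(x_k)$. ∎

### B.3 Proof of Proposition 6

**Parts 1 and 2.** At the current point $x=(y,z)$, form $\mathcal L=f+\sum_i(1-z_i)c_i$ with the coefficients frozen. This function is quadratic, and its gradient at $x$ equals $x$. Hence
$$\mathcal L(x+\sigma d)-\mathcal L(x-\sigma d)=2\sigma x^\top d.$$
Move to the point among $x\pm\sigma d$ with the smaller estimate of $\mathcal L$. If $q\le1$, this comparison needs at most one test.

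Put $\ell=\min(\|x\|,1)$. The step is $-\sigma Sd$, where
$$S=\operatorname{sign}\big(x^\top d/\|x\|+b(\zeta-\zeta')\big),\qquad|b|\le\varepsilon_c\sigma^{a-1}/\ell.$$
In part 2 we have $b=0$, and we set $a=2$ and $\varepsilon_c=1$ in what follows. Since $\mathbb P(|\zeta-\zeta'|\le s)\ge\kappa\min(1,s)$ for $s>0$,
$$\mathbb E[Sx^\top d]=2\|x\|\,\mathbb E\phi\big(b(\zeta-\zeta')\big)\ge\kappa\ell\min(1,\ell\sigma^{1-a}).$$

Choose $\sigma=\eta\min\big(\ell/n,(\ell^2/n)^{1/a}\big)$, where $\eta\le1$ is a small constant. The last bound is then at least $n\sigma$, so
$$\mathbb E\|x^+\|^2\le\|x\|^2-n\sigma^2=\|x\|^2-\Gamma(\|x\|^2).$$
Here $\Gamma(\rho)=\eta^2\rho\min\big(1/n,(\rho/n)^{2/a-1}\big)$ for $\rho\le1$, and $\Gamma(\rho)=\Gamma(1)$ for $\rho>1$.

The function $\Psi(\rho)=\int_0^\rho ds/\Gamma(\max(s,\epsilon^2))$ is concave. Therefore $\mathbb E\Psi(\|x^+\|^2)\le\Psi(\|x\|^2)-1$ whenever $\|x\|>\epsilon$. The expected hitting time is at most
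$$\Psi(1)\le C\big((n/\epsilon^2)^{2/a-1}+n\log(2/\epsilon)\big),$$
and Markov's inequality gives both claims.

**Part 3.** At least one of the two ordinal functions is a constraint, say $c_r$. Put
$$\tilde f=f+\sum_{i<r}\big(c_i+\tfrac12c_i^2\big)=\tfrac12\Big(\|y\|^2+\sum_{i<r}z_i^2\Big)+z_r.$$
The pair $(\tilde f,c_r)$ is problem (P) with one constraint, and has the same solution. Given the numerical values, the inequality $\tilde f(x+\sigma d)\le\tilde f(x)$ asks whether the other ordinal function lies in a known interval. This takes at most two tests, and checking $c_r$ takes one more. Theorem 5 and Markov's inequality give the claim. ∎
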